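\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,booktabs}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\Brel}{B_{\mathrm{rel}}}
\newcommand{\Bval}{\mathcal B_{\mathrm{val}}}
\newcommand{\Grel}{G_{\mathrm{rel}}}
\newcommand{\hGrel}{\widehat G_{\mathrm{rel}}}
\newcommand{\hGmin}{\widehat G_{\min}}
\newcommand{\hGam}{\widehat\Gamma}
\newcommand{\DBS}{\Delta_{\mathrm{BS}}}
\newcommand{\Dcert}{D_{\mathrm{cert}}}
\newcommand{\Arch}{\mathcal A}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{condition}{Condition}
\renewcommand{\thecondition}{S\arabic{condition}}

\title{Two Averages Suffice: A Short Proof of the\\ Finite-Archive Certificate for Harness Evolution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

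\begin{abstract}
Part of the gain of an optimized agent harness may come from shortcuts in the benchmark protocol. The main theorem of Zhu et al.\ (2026) bounds this part, and the gain that remains without it, from scores on a finite archive of counterfactual benchmarks. Its proof estimates two quantities for every archived benchmark and controls all the errors simultaneously. We give a shorter proof that estimates two numbers in total: the released gain, and the mean gain over a sequence of archived transformations that together remove the shortcuts. Both conclusions then follow by substitution into one linear inequality. The proof needs no additional assumption and no union bound over the archive. It recovers the theorem with its original constants and shows that the archive size can be deleted from the error terms.
\end{abstract}

\section{Introduction}
\label{sec:introduction}
An agent harness consists of the prompts, memory, and control code placed around a foundation model. A harness tuned on one benchmark can learn to exploit conventions of that benchmark, such as the order of its search results. Held-out tasks follow the same conventions and so cannot reveal the dependence. Counterfactual Harness Search and Evolution (CHASE), due to \citet{zhu2026bad}, addresses this by collecting an archive of transformations that change the protocol and leave the tasks intact.

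The main guarantee of CHASE, Theorem~1 of \citet{zhu2026bad}, links this archive to an ideal benchmark $B_0$ that has no shortcuts. If some composition of archived transformations yields $B_0$, then scores on the archive bound both the gain lost and the gain kept under $B_0$. We call this result the \emph{finite-archive certificate}. The original proof first bounds the two targets by worst-case population quantities over the archive. It then builds two confidence bounds for each archived benchmark, joins them by a union bound, and passes to their extremes. The theorem itself, however, makes no claim about any individual archived benchmark. So we ask: \emph{how many quantities does the certificate need to estimate?}

Our contributions are twofold. First, we show that two suffice. The lost gain is at most an affine function of the released gain and of one mean of counterfactual gains, and each of these needs a single one-sided tail bound. The complete argument is in Appendix~\ref{app:proof}. Second, the same argument strengthens the certificate, replacing $\log(4|\Arch|/\alpha)$ by $\log(4/\alpha)$ for an archive $\Arch$ at confidence level $1-\alpha/2$.

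\section{Related Work}
\label{sec:related-work}
\noindent{\bf Guarantees for harness evolution.} The setting and the certificate are due to \citet{zhu2026bad}, and their Appendix~A.2 contains the only earlier proof that we know. Their Theorems~2 and~3 concern the search that builds the archive. Those results are logically separate from the certificate and are not treated here. \citet{cai2026theory} study the reliability of self-generated harness updates. \citet{lonkar2026evidence} combines Hoeffding bounds with a union bound over candidate updates, and adds up tolerances along a chain of reference agents. These two works ask whether to adopt an update, whereas the certificate concerns a benchmark on which the harness need not have been run.

\medskip
\noindent{\bf Inference for a smallest mean.} By the \emph{intersection--union principle}, a single claim that several parameters all exceed a threshold needs no multiplicity correction~\citep{berger1982}. Equivalently, the smallest of several individual lower confidence bounds is a valid lower bound for the smallest parameter; see \citet[Theorem~4]{li2026worst} for a recent use. Our removal of the union bound is a form of this classical idea. Its usual proof compares the empirical minimum with the estimate at one least favorable index. We compare it with a fixed average, because composing transformations produces that average directly.

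\medskip
\noindent{\bf Concentration and subadditivity.} Like the original proof, ours uses the inequality of \citet{hoeffding1963}, whose textbook proof we include. Our deterministic step has the same content as the induction of \citet{zhu2026bad}. We shorten it with the standard device of adding a constant to an almost subadditive function to make it subadditive. What we add to these tools is the reduction of both halves of the certificate to the same two averages.

\section{Counterfactual Benchmarks and Archives}
\label{sec:setup}

\subsection{Problem Setup}
All definitions in this section follow \citet{zhu2026bad}. Fix a foundation model and a task distribution $P$. Running a harness $H$ on a task under a benchmark $B$ produces a random score in $[0,1]$. Let $R_B(H)$ be its expectation over the rollout and over a task drawn from $P$.

Let $\Brel$ be the released benchmark. Each valid, that is, task-preserving, protocol transformation $\Phi_b$ gives a counterfactual benchmark $B_b:=\Phi_b(\Brel)$. These form a family $\Bval$, which contains $\Brel$ and is assumed closed under the composition $B_{b'\circ b}:=\Phi_{b'}(\Phi_b(\Brel))$. Relative to a fixed initial harness $H_0$, the \emph{gain} and the \emph{gain destruction} under $B_b$ are:
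\[
G_b(H):=R_{B_b}(H)-R_{B_b}(H_0),\qquad \Delta_b(H):=\Grel(H)-G_b(H),
\]
where $\Grel$ is the gain under $\Brel$. The two targets are the gain $G_0(H)$ under the shortcut-neutralized benchmark $B_0$ and the loss $\DBS(H):=\Grel(H)-G_0(H)$.

\subsection{Finite Archive and Certification}
An archive is a nonempty finite set $\Arch\subset\Bval$, with each member stored alongside its transformation. The final harness $H^\star$ and $H_0$ are run under $\Brel$ and every member of $\Arch$ on a sealed set $\Dcert$ of $n\ge1$ tasks. Let $X_{b,i}\in[-1,1]$ be the score of $H^\star$ minus that of $H_0$ on task $i$ under $B_b$, after averaging any repeated rollouts. Define:
\[
\widehat G_b:=\frac1n\sum_{i=1}^n X_{b,i},\qquad
\hGmin:=\min_{B_b\in\Arch}\widehat G_b,\qquad
\hGam:=\max_{B_b\in\Arch}\bigl(\hGrel-\widehat G_b\bigr)=\hGrel-\hGmin.
\]
In the notation of \citet{zhu2026bad}, the last two quantities are $\widehat G_{\min,\Arch,\Dcert}(H^\star;H_0)$ and $\widehat\Gamma_{\Arch,\Dcert}(H^\star;H_0)$. Below, an omitted harness argument is always $H^\star$.

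\section{Theoretical Guarantees}
\label{sec:theory}
Two parameters of \citet{zhu2026bad} relate the archive to $B_0$:
\begin{align*}
K&:=\min\bigl\{k\ge1:\ B_{b_k\circ\cdots\circ b_1}=B_0\ \text{for some }B_{b_1},\ldots,B_{b_k}\in\Arch\bigr\},\\
\rho&:=\sup_H\ \sup_{B_b,B_{b'}\in\Bval}\bigl[\Delta_{b'\circ b}(H)-\Delta_b(H)-\Delta_{b'}(H)\bigr]_+.
\end{align*}
Here $K$ is the length of a shortest composition that reaches $B_0$, with $K=\infty$ if there is none. The number $\rho$ is the amount by which gain destruction can fail to be subadditive. It is finite because scores are bounded.

\begin{theorem}
\label{thm:main}
Suppose $K<\infty$ and Condition~\ref{cond:sampling} in Appendix~\ref{app:proofs} holds, so that $H^\star$ and $\Arch$ are chosen before $\Dcert$ is opened. For every $s>0$, with probability at least $1-2e^{-ns^2/2}$, both of the following hold:
\begin{align}
\DBS&\le K\bigl(\hGam+2s\bigr)+(K-1)\rho,\label{eq:loss}\\
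G_0&\ge\hGmin-s-(K-1)\bigl(\hGam+2s+\rho\bigr).\label{eq:gain}
\end{align}
\end{theorem}

Fix $\alpha\in(0,1)$. The choice $s=\sqrt{2\log(4|\Arch|/\alpha)/n}$ gives $2e^{-ns^2/2}=\alpha/(2|\Arch|)\le\alpha/2$, and so yields the original certificate exactly.

\begin{corollary}[Theorem 1 of \citealp{zhu2026bad}]
\label{cor:original}
Under the same assumptions, with probability at least $1-\alpha/2$:
\begin{align*}
\DBS&\le K\Bigl\{\hGam+\sqrt{8\log(4|\Arch|/\alpha)/n}\Bigr\}+(K-1)\rho,\\
G_0&\ge\hGmin-\sqrt{2\log(4|\Arch|/\alpha)/n}-(K-1)\Bigl\{\hGam+\sqrt{8\log(4|\Arch|/\alpha)/n}+\rho\Bigr\}.
\end{align*}
\end{corollary}

The choice $s=\sqrt{2\log(4/\alpha)/n}$ already gives $2e^{-ns^2/2}=\alpha/2$. Corollary~\ref{cor:original} therefore remains true with $|\Arch|$ replaced by $1$, which makes both bounds strictly tighter whenever $|\Arch|\ge2$.

\section{Discussion}
Table~\ref{tab:comparison} compares the two proofs. The savings come from two observations. First, a mean of task-level gains still lies in $[-1,1]$, however those gains depend on one another. One tail bound therefore covers an entire composition, and the rest of the archive needs no estimation. Second, gain destruction is a difference of two gains, so it needs no concentration argument of its own. The composition appears only in the proof, and evaluating the bounds does not require knowing which one it is.

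\begin{table}[htbp]
\centering
\caption{Ingredients of the two proofs of the finite-archive certificate.}
\label{tab:comparison}
\smallskip
\small
\begin{tabular}{@{}lll@{}}
\toprule
Ingredient & \citet{zhu2026bad} & This paper\\
\midrule
One-sided tail bounds & $2|\Arch|$ & $2$\\
Task-level summands & gains in $[-1,1]$, destructions in $[-2,2]$ & gains in $[-1,1]$\\
Simultaneous control over the archive & yes & no\\
Population extremes over the archive & a maximum and a minimum & none\\
Logarithm in the error terms & $\log(4|\Arch|/\alpha)$ & $\log(4/\alpha)$\\
\bottomrule
\end{tabular}
\end{table}

The original proof has a by-product that ours lacks, namely simultaneous confidence bounds for the individual archived benchmarks. Those bounds are not part of the certificate. As in the original result, applying the certificate requires knowledge of $K$ and, when $K>1$, an upper bound on $\rho$.

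\section*{Reproducibility Statement}
This paper reports no experiments. Appendix~\ref{app:proofs} proves Theorem~\ref{thm:main} in full, including the concentration inequality, and invokes no result of \citet{zhu2026bad}.

\section*{Supplementary Material}
\appendix
\renewcommand{\theequation}{A.\arabic{equation}}
\renewcommand{\theHequation}{A.\arabic{equation}}
\setcounter{equation}{0}

\section{Theory and Proofs}
\label{app:proofs}
Section~\ref{app:lemma} recalls Hoeffding's inequality, and Section~\ref{app:proof} proves Theorem~\ref{thm:main}.

\begin{condition}
\label{cond:sampling}
Let $\mathcal F$ be the information available before $\Dcert$ is opened. The size $n$ is fixed in advance, and $(H^\star,\Arch)$ is $\mathcal F$-measurable. Given $\mathcal F$, the $n$ vectors that collect the scores of each task are independent, and every score of a harness $H$ under a benchmark $B$ lies in $[0,1]$ and has mean $R_B(H)$.
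\end{condition}
This is what Condition~S1 of \citet{zhu2026bad} provides for $\Dcert$, in the form used by their proof. Scores on the same task may depend on one another arbitrarily.

\subsection{Auxiliary Lemma and its Proof}
\label{app:lemma}

\begin{lemma}[\citealp{hoeffding1963}]
\label{lem:hoeffding}
Let $\bar Z$ be the average of independent variables $Z_1,\ldots,Z_n\in[-1,1]$, and let $s>0$. Each of the events $\bar Z>\mathbb E\bar Z+s$ and $\bar Z<\mathbb E\bar Z-s$ has probability at most $e^{-ns^2/2}$.
\end{lemma}

\noindent{\bf Proof.} The function $\varphi_i(\lambda):=\log\mathbb E e^{\lambda(Z_i-\mathbb EZ_i)}$ satisfies $\varphi_i(0)=\varphi_i'(0)=0$. Its second derivative is the variance of $Z_i$ under the law reweighted in proportion to $e^{\lambda Z_i}$, which is at most $1$ because $Z_i^2\le1$. Hence $\varphi_i(s)\le s^2/2$. Markov's inequality and independence give $\Pr\{\bar Z>\mathbb E\bar Z+s\}\le\exp\{-ns^2+\sum_i\varphi_i(s)\}\le e^{-ns^2/2}$. For the other event, replace $Z_i$ by $-Z_i$. \hfill$\square$

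\subsection{Proof of Theorem~\ref{thm:main}}
\label{app:proof}
It suffices to prove the probability bound conditionally on $\mathcal F$, so treat $H^\star$ and $\Arch$ as fixed. Fix $B_{b_1},\ldots,B_{b_K}\in\Arch$, not necessarily distinct, with $B_{b_K\circ\cdots\circ b_1}=B_0$. Put $g:=\frac1K\sum_jG_{b_j}$ and $\widehat g:=\frac1K\sum_j\widehat G_{b_j}$.

By the definition of $\rho$, we have $\Delta_{b'\circ b}+\rho\le(\Delta_b+\rho)+(\Delta_{b'}+\rho)$ on $\Bval$. Since $\Bval$ is closed under composition, this subadditivity gives:
\begin{equation}
\DBS\le\sum_{j=1}^K(\Delta_{b_j}+\rho)-\rho=K(\Grel-g)+(K-1)\rho.
\label{eq:linear}
\end{equation}

Each of $\hGrel$ and $\widehat g$ is an average of $n$ independent variables in $[-1,1]$, namely $X_{\mathrm{rel},i}$ and $\frac1K\sum_jX_{b_j,i}$, with means $\Grel$ and $g$, respectively. By Lemma~\ref{lem:hoeffding}, with probability at least $1-2e^{-ns^2/2}$, both $\Grel\le\hGrel+s$ and $g\ge\widehat g-s$. An average is at least the minimum, so $\widehat g\ge\hGmin=\hGrel-\hGam$. On this event, therefore,
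\begin{equation}
g\ge\hGmin-s,\qquad \Grel-g\le\hGam+2s.
\label{eq:two}
\end{equation}
Substituting \eqref{eq:two} into \eqref{eq:linear} proves \eqref{eq:loss}. Because $K\ge1$, the same two displays give:
\[
G_0=\Grel-\DBS\ge g-(K-1)(\Grel-g+\rho)\ge\hGmin-s-(K-1)\bigl(\hGam+2s+\rho\bigr),
\]
which is \eqref{eq:gain}. \hfill$\square$

\end{document}
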